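# The Cost of Forgetting in Feedback Linearization with Noise-free Event-triggered Gaussian Process Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered Gaussian process learning achieves asymptotic tracking with a single stored training point, but forgotten points are paid for by later measurements. This article quantifies the trade-off for noise-free data, a known input gain, and a drift with a known norm bound in the Hilbert space of the squared exponential kernel. We count the measurements needed to certify Lyapunov decrease until the filtered tracking error is of order $e^{-L}$, with at most $m$ stored points. For fixed $m$ and a smooth reference that keeps moving, the optimal count has order $e^{L/m}$. For a sinusoidal reference, system order at least two and a sufficiently fast error filter, there is a sharp memory threshold at $4L/\ln L$. Below it by a fixed factor, the optimal count has order $m^{7/4}e^{L/m}$ and exceeds $L^2$. Above it by a fixed factor, the count has order $L/\ln L$, as with unlimited memory. For trigonometric polynomials of degree $D$, the threshold is $4DL/\ln L$. A discounted leave-one-out forgetting rule attains the upper bounds. Finally, a two-frequency reference shows that inter-event times need not have a positive lower bound, even without forgetting.

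## I. Introduction

Controllers that collect their own training data draw on two limited resources, measurements and memory. For Gaussian process (GP) models, memory matters because every prediction becomes more expensive as the dataset grows. The scheme of Umlauft and Hirche [1] economizes on both. It measures only when the model uncertainty becomes comparable to the tracking error. With noise-free data, it remains asymptotically stable even if all but the newest point are forgotten.

Stability therefore does not tell the designer how much memory to provide. It is remarked in [1] that a larger dataset avoids measurements, especially for periodic references. This article asks how many it avoids, and which points should be kept.

### A. Related work

Safe forgetting is introduced in [1, Corollaries 5 and 6] and refined by an entropy criterion in [2]. Event-triggered GP control has been extended to backstepping [3] and to computational delays [4], [5]. These works bound tracking errors or inter-event times. It is observed in [4] that poor deletion strategies increase the number of events, but the increase is not quantified.

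In kernel learning, thresholding the noise-free variance is known as the approximate linear dependence test [6]. The size of the resulting dictionary is bounded through Gram determinants in [7]. For the squared exponential kernel in dimension $n$, the variance bounds of [8] give $O(L^{n+1})$ points at threshold $e^{-L}$. These counts assume that nothing is forgotten.

Several of our tools are borrowed. Deletion by leave-one-out scores goes back to [9], and a recency factor is used for budget maintenance in [10]. Counting exchanges by the growth of a volume is familiar from rank-revealing factorizations [11]. Polynomials vanishing on the data give lower bounds for the Gaussian kernel in [12]. Counting polynomials on an algebraic variety is used for kernel approximation in [13].

In summary, we know of no result that determines the number of events as a function of the memory budget, or that shows a forgetting rule to be optimal in this sense.

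### B. Contribution and structure

The main contribution is a pair of bounds on the number of measurements under a memory budget, in the noise-free setting of Section II. The lower bounds cover every choice of measurement times and deletions that maintains the stability condition of [1]. The upper bounds use the trigger of [1] with the forgetting rule of Section III.

Section IV treats fixed budgets and smooth, persistently moving references. Section V treats growing budgets and trigonometric references for systems of order at least two. It locates the memory threshold when the error filter is fast. The bounds there match up to constants for sinusoids, and up to an arbitrarily small power of $m$ for higher degrees. Section VI gives two examples, one of which contradicts the inter-event time bound in [1, Theorem 3]. Section VII concludes.

### C. Notation

Bold symbols are vectors or matrices. For a polynomial $q$, $|q|_1$ is the sum of the absolute values of its coefficients. Positive constants $c,C$ may change from line to line. They may depend on the system order, kernel, design parameters, reference, initial state and a fixed tolerance $\eta$. They depend on $f$ only through its norm bound, and not on $L$ or the schedule. They depend on $m$ only in Section IV. We write $a\asymp b$ if $cb\le a\le Cb$. Statement numbers of [1] refer to its arXiv version.

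## II. Problem Formulation

The plant is

$$\dot x_1=x_2,\quad\dots,\quad \dot x_{n-1}=x_n,\quad \dot x_n=f(\boldsymbol x)+g(\boldsymbol x)u,\tag{1}$$

where $g$ is known and nowhere zero.

**Assumption 1.** The function $f$ lies in the reproducing kernel Hilbert space $\mathcal H$ of
$$k(\boldsymbol x,\boldsymbol x')=\exp\Big(-\sum_i\frac{(x_i-x_i')^2}{2l_i^2}\Big),$$
with $\|f\|\le B$. The state is known, and a measurement at time $t$ returns $f(\boldsymbol x(t))$ exactly.

This is the noiseless case of [1], with the signal variance normalized to one.

**Assumption 2.** The reference $x_d$ has bounded continuous derivatives of orders $0,\dots,n$. There are $T_0,R_0>0$ such that its range over every time interval of length $T_0$ has length at least $R_0$.

The second condition excludes set-point regulation.

Let $\boldsymbol x_d=[x_d\ \dot x_d\cdots x_d^{(n-1)}]^\top$, $\boldsymbol e=\boldsymbol x-\boldsymbol x_d$ and $r=[\boldsymbol\lambda^\top\ 1]\boldsymbol e$. The filter polynomial $s^{n-1}+\lambda_{n-1}s^{n-2}+\dots+\lambda_1$ is Hurwitz, and $-\lambda_*$ is the largest real part of its roots ($\lambda_*=\infty$ for $n=1$). We suppose $r(0)\ne0$.

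Let $S(t)$ be the set of stored states, and let $\hat f$ and $\sigma(\cdot\,|S)$ be the noise-free posterior mean and standard deviation. The control law of [1] is

$$u=\frac1{g(\boldsymbol x)}\Big(-\hat f(\boldsymbol x)-k_cr-\boldsymbol\lambda^\top\boldsymbol e_{2:n}+x_d^{(n)}\Big),\qquad k_c>0.\tag{2}$$

It gives $\dot r=-k_cr+\Delta$, where $\Delta=f(\boldsymbol x)-\hat f(\boldsymbol x)$ satisfies $|\Delta|\le B\sigma(\boldsymbol x|S)$ [14]. Fix $\beta>B$ and define

$$\theta=\frac B\beta,\qquad \vartheta(t)=\frac{k_c|r(t)|}{\beta},\qquad v(t)=-\ln\vartheta(t),\qquad \alpha=\min\Big\{1,\frac{\lambda_*}{(1+\theta)k_c}\Big\}.$$

We call the filter *fast* if $\alpha=1$. The condition $\lambda_*\ge2k_c$ suffices.

A *schedule* is a sequence of measurement times, starting at $0$ and without finite accumulation point. At each of them the new point is stored, and any older points may be discarded for good. The schedule has *budget* $m$ if $|S(t)|\le m$ for all $t$. It is *certified* if

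$$\sigma(\boldsymbol x(t)|S(t))\le\vartheta(t)\qquad\text{for all }t\ge0.\tag{3}$$

The *trigger* of [1] measures whenever equality is reached in (3).

Write the error dynamics as $\dot{\boldsymbol e}=\boldsymbol F\boldsymbol e+[0\cdots0\ 1]^\top\Delta$ with a constant matrix $\boldsymbol F$. The nominal trajectory through the state at time $t$ is
$$\boldsymbol y_t(s)=\boldsymbol x_d(s)+e^{\boldsymbol F(s-t)}\boldsymbol e(t).$$

**Lemma 1.** Under Assumptions 1 and 2, every certified schedule satisfies:

- (a) $(1-\theta)k_c\le\dot v\le(1+\theta)k_c$.
- (b) $\|\boldsymbol e(t)\|\le C\vartheta(t)^{\alpha'}$ for each fixed $\alpha'\in(0,\alpha)$.
- (c) $\|\boldsymbol x(s)-\boldsymbol y_t(s)\|\le C\vartheta(t)|s-t|$ for $s\ge0$ and $|s-t|\le1$.

Moreover, the trigger yields a certified schedule whichever older points are discarded. Its number of events while $v\le L$ has a bound independent of the deletions.

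*Proof.* By (3), $|\Delta|\le\theta k_c|r|$, which gives (a).

For (b), put $a=\alpha'(1+\theta)k_c<\lambda_*$. By (a), $|r(s)|\le C|r(s)|^{\alpha'}\le C|r(t)|^{\alpha'}e^{a(t-s)}$ for $s\le t$. The vector $\boldsymbol e_{1:n-1}$ is the state of the filter driven by $r$, and the filter's transition matrix decays at a rate larger than $a$. Variation of constants gives (b). It also gives (c), since $|\Delta|\le C\vartheta(t)$ on $[t-1,t+1]$.

Under the trigger, $\sigma$ vanishes after each measurement, so (3) persists until the next one. The function $\sigma(\cdot|S)$ is Lipschitz uniformly in $S$, and $\dot{\boldsymbol x}$ is bounded. An inter-event time ending at $t$ is therefore at least $c\vartheta(t)$. ∎

Let $T_L\asymp L$ be the time at which $v=L$, and let $N(L)$ count the measurements in $[0,T_L]$. The goal is to determine, for large $L$,

$$N^*(L,m)=\inf\{N(L):\text{certified schedules with budget }m\}.$$

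**Remark 1.** The factor $\beta_\kappa$ in [1] varies with the event index but is at least $\sqrt2B$. A schedule certified for factors $\beta_\kappa\ge\beta$ is certified for $\beta$, so our lower bounds also apply to it.

## III. Uncertainty Bounds and Discounted Forgetting

### A. Bounds on the posterior

With $\phi(\boldsymbol x)=k(\cdot,\boldsymbol x)$, the standard deviation is [14]

$$\sigma(\boldsymbol x|S)=\operatorname{dist}\big(\phi(\boldsymbol x),\operatorname{span}\phi(S)\big)=\max\{|h(\boldsymbol x)|:\|h\|\le1,\ h|_S=0\}.\tag{4}$$

The functions $\psi_{\boldsymbol j}(\boldsymbol x)=k(\boldsymbol x,\boldsymbol 0)\prod_i(x_i/l_i)^{j_i}/\sqrt{j_i!}$, $\boldsymbol j\in\mathbb N_0^n$, form an orthonormal basis of $\mathcal H$ [15]. By Lemma 1, all visited states lie in a fixed bounded set.

**Lemma 2.** For states in this set, the following holds.

- (a) If a nonzero polynomial $q$ of degree at most $P$ vanishes on $S$, then
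$$\sigma(\boldsymbol x|S)\ge C^{-P-1}(P!)^{-1/2}\,|q(\boldsymbol x)|/|q|_1.$$
- (b) Suppose that during a time interval $S(t)$ stays inside a fixed set of at most $M$ visited states, while $x_1$ sweeps an interval of length $\delta$. Then $\sigma(\boldsymbol x(t)|S(t))\ge c(c\delta)^M/\sqrt{M!}$ at some time in it.
- (c) Every $h$ with $\|h\|\le1$ extends to an entire function, and $|\partial^{\boldsymbol j}h(\boldsymbol z)|\le C_{\boldsymbol j}\exp(C\|\operatorname{Im}\boldsymbol z\|^2)$ on $\mathbb C^n$.

*Proof.* The function $q\,k(\cdot,\boldsymbol 0)$ has norm at most $C^P\sqrt{P!}\,|q|_1$. Inserting it in (4) gives (a).

For (b), take $q=\prod_{i=1}^M(x_1-z_i)$, where the $z_i$ include the first coordinates of the given states. Then $|q|_1\le C^M$. By Chebyshev's theorem, $\max|q|\ge2(\delta/4)^M$ on any interval of length $\delta$.

For (c), use $\sum_{\boldsymbol j}|\psi_{\boldsymbol j}(\boldsymbol z)|^2=\exp(2\sum_i(\operatorname{Im}z_i)^2/l_i^2)$, the Cauchy–Schwarz inequality and Cauchy's estimates. ∎

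### B. The forgetting rule

The rule uses a nondecreasing *clock* $\tau(t)$ with $\tau(0)=0$. Let $t_j$ be the time at which $\boldsymbol x_j$ was measured.

**Algorithm 1 (discounted leave-one-out forgetting).**

1. Run (2) until equality holds in (3).
2. Measure, and let $S^+$ be $S$ together with the new point.
3. If $|S^+|\le m$, set $S=S^+$. Otherwise discard from $S^+$ the old point that minimizes
$$e^{\tau(t_j)}\,\sigma(\boldsymbol x_j\,|\,S^+\setminus\{\boldsymbol x_j\}).$$
4. Return to step 1.

An event at which a point is discarded is a *replacement*. The leave-one-out variances are the reciprocal diagonal entries of the inverse Gram matrix. Our clocks are computed from $r$ and use no further knowledge of $f$.

Call points $\boldsymbol x_j$ with weights $w_j>0$ *$(M,\delta)$-flat* if there is a closed subspace $W\subset\mathcal H$ of codimension at most $M$ such that
$$w_j|h(\boldsymbol x_j)|\le\delta\qquad\text{for all }j\text{ and all }h\in W,\ \|h\|\le1.$$

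**Lemma 3.** Among any $M+1$ points that are $(M,\delta)$-flat, one satisfies $w_j\,\sigma(\boldsymbol x_j|\text{the others})\le(M+1)\delta$.

*Proof.* Each $w_j\phi(\boldsymbol x_j)$ is within $\delta$ of $W^\perp$. The $M+1$ projections onto $W^\perp$ satisfy a linear relation with coefficients $c_j$ and $\max|c_j|=1$. Hence $\|\sum_jc_jw_j\phi(\boldsymbol x_j)\|\le(M+1)\delta$. Choose $j$ with $|c_j|=1$. ∎

Let $\operatorname{vol}S\le1$ be the square root of the Gram determinant of $S$. It obeys

$$\operatorname{vol}(S\cup\{\boldsymbol x\})=\sigma(\boldsymbol x|S)\operatorname{vol}S.\tag{5}$$

**Proposition 1.** Consider Algorithm 1 and numbers $L,\Gamma>0$. Suppose that at each replacement time $t\in[t_0,T_L]$, the points $\boldsymbol x(s)$, $0\le s\le t$, with weights $e^{\tau(s)-\tau(t)}$ are $(m,\vartheta(t)e^{-\Gamma}/(m+1))$-flat. Then at most $m(\tau(T_L)+L)/\Gamma$ replacements occur in $[t_0,T_L]$.

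*Proof.* Define $\Phi=\ln\operatorname{vol}S+\sum_{\boldsymbol x_j\in S}\tau(t_j)$, so that $\Phi\le m\tau(T_L)$.

When a point of $S$ was measured, all earlier points of $S$ were in memory. Its standard deviation given those points is therefore at least $e^{-L}$. By (5), $\Phi\ge-mL$.

Also by (5), replacing $\boldsymbol x_j$ at time $t$ increases $\Phi$ by

$$\ln\vartheta(t)-\ln\Big(e^{\tau(t_j)-\tau(t)}\sigma(\boldsymbol x_j|S^+\setminus\{\boldsymbol x_j\})\Big).$$

By Lemma 3, the expression in parentheses is at most $\vartheta(t)e^{-\Gamma}$ for some point of $S^+$. This is not the new point, for which it equals $\vartheta(t)$. Each replacement thus increases $\Phi$ by at least $\Gamma$. ∎

We mostly take $\dot\tau=\gamma$, where $\gamma$ is a positive combination of terms $e^{av}$ with $0<a\le1$. With $c_0=e^{-2k_c}$, Lemma 1(a) then gives

$$e^{\tau(s)-\tau(t)}\le\exp\big(-c_0\gamma(t)\min\{t-s,1\}\big),\qquad 0\le s\le t.\tag{6}$$

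We also use $\sup_{\varsigma\ge0}\varsigma^je^{-c_0\gamma\varsigma}\le(j/(c_0\gamma))^j$ for $j\ge1$.

## IV. Fixed Budgets

**Theorem 1.** Consider the loop (1), (2) under Assumptions 1 and 2. Fix $m\ge1$, and let $x_d$ have bounded continuous derivatives up to order $m+n-1$. Then, for large $L$,

$$N^*(L,m)\asymp e^{L/m}.$$

The upper bound is attained by Algorithm 1 with $\dot\tau=Ae^{v/m}$ and a sufficiently large constant $A$.

*Proof.* For large $L$, the coordinate $x_1$ sweeps a length of at least $R_0/2$ during $[T_L-T_0,T_L]$, and $\vartheta\le Ce^{-L}$ there. Suppose this interval contains $K$ measurements. On one of the resulting pieces, $S$ is constant and $x_1$ sweeps at least $R_0/(2K+2)$. Lemma 2(b) and (3) give $c(K+1)^{-m}\le Ce^{-L}$, which is the lower bound.

For the upper bound, fix $t$. Let $W$ consist of those $h$ for which the derivatives of $h\circ\boldsymbol y_t$ of orders below $m$ vanish at $t$. Take $h\in W$ with $\|h\|\le1$. For $\varsigma=t-s\in[0,1]$, Taylor's formula and Lemmas 1(c) and 2(c) give

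$$|h(\boldsymbol x(s))|\le C\varsigma^m+C\vartheta(t)\varsigma.$$

For $\varsigma>1$, use $|h|\le1$. By (6), all weighted values are at most
$$C\gamma(t)^{-m}+C\vartheta(t)/\gamma(t)\le C\vartheta(t)/A.$$
For large $A$, Proposition 1 applies with $\Gamma=1$ and $t_0=0$. Since $\tau(T_L)\le Ce^{L/m}$, the claim follows. ∎

The single-point strategy of [1] thus needs a number of events inversely proportional to the final filtered error. Each fixed budget leads to exponential growth in time.

## V. Periodic References

### A. The memory threshold

We now let the budget grow with the required precision.

**Assumption 3.** The order is $n\ge2$. The reference is a real trigonometric polynomial of degree $D\ge1$ with least period $2\pi$.

Other periods reduce to this one by rescaling time and the state coordinates. Assumption 3 implies Assumption 2. Define

$$m_c=\frac{4DL}{\ln L}.$$

**Theorem 2.** Consider the loop (1), (2) under Assumptions 1 and 3, and fix $\eta\in(0,\alpha)$. For all sufficiently large $L$, uniformly in $m\ge1$, the following holds.

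- (a) If $m\le(1-\eta)m_c$, then
$$N^*(L,m)\ge c\,m^{2-\frac1{4D}-\eta}\,e^{L/m}.$$
For $D=1$, the term $-\eta$ in the exponent can be omitted.
- (b) If $m\le(\alpha-\eta)m_c$, then
$$N^*(L,m)\le C\,m^{2-\frac1{4D}}\,e^{L/m}.$$
- (c) If the filter is fast and $m\ge(1+\eta)m_c$, then
$$N^*(L,m)\asymp L/\ln L.$$

The upper bounds are attained by Algorithm 1, with the parameters specified in Section V-D.

Since $\eta$ is arbitrary, substitution shows that the growth exponent is discontinuous.

**Corollary 1.** Under Assumptions 1 and 3 with a fast filter, let $m=\lfloor\zeta L/\ln L\rfloor$ for a fixed $\zeta>0$. Then

$$\lim_{L\to\infty}\frac{\ln N^*(L,m)}{\ln L}=\begin{cases}2-\dfrac1{4D}+\dfrac1\zeta>2,&\zeta<4D,\\[2mm]1,&\zeta>4D.\end{cases}$$

### B. Unlimited memory

We first establish the benchmark without forgetting. It rests on the following Fourier estimate.

**Lemma 4.** Under Assumption 3, fix a multi-index $\boldsymbol j$, and let $\|h\|\le1$ and $d\ge1$. On the strip $|\operatorname{Im}s|\le2$, the function $G=\partial^{\boldsymbol j}h\circ\boldsymbol x_d$ differs from the sum of its Fourier modes of order less than $d$ by at most
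$$\delta_d=C^dd^{-d/(2D)}.$$

*Proof.* Let $\omega=\frac1{2D}\ln\max\{d,e^{6D}\}\ge3$. For $|\operatorname{Im}s|\le\omega$ we have $\|\boldsymbol x_d(s)\|^2\le Cd$, so $|G|\le C^d$ by Lemma 2(c). Shifting the contour bounds the Fourier coefficient of index $i$ by $C^de^{-\omega|i|}$. The tail is therefore at most $C^d\sum_{|i|\ge d}e^{-(\omega-2)|i|}$, which gives the claim after enlarging $C$. ∎

**Proposition 2.** Under Assumptions 1 and 2 and for large $L$, every certified schedule has $N(L)\ge cL/\ln L$. The trigger without forgetting has $N(L)\le C(L/\ln L)^n$. Under Assumption 3, it has $N(L)\le CL/\ln L$.

*Proof.* Apply Lemma 2(b) on $[T_L-T_0,T_L]$ to the set of all $N$ measured states. This gives $c^{N+1}/\sqrt{N!}\le Ce^{-L}$, and hence the lower bound.

For the upper bounds, consider the phase $\Lambda<v\le2\Lambda$ with $\Lambda$ large, and put $d=\lceil C_1\Lambda/\ln\Lambda\rceil$ with $C_1$ large. We claim that the states of this phase, with unit weights, are $(M,e^{-5\Lambda})$-flat. Here $M\le d^n$ in general, and $M\le Cd$ under Assumption 3.

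In general, let $W$ be the closed span of the $\psi_{\boldsymbol j}$ with $|\boldsymbol j|\ge d$. Its unit vectors are bounded by $C^d/\sqrt{d!}\le e^{-5\Lambda}$ at all visited states.

Under Assumption 3, fix an integer $j_0\ge12/\alpha$. Define $W$ by the vanishing of all Fourier modes of order less than $d$ of $\partial^{\boldsymbol j}h\circ\boldsymbol x_d$, for all $|\boldsymbol j|<j_0$. Taylor expansion about $\boldsymbol x_d(t)$, Lemma 4 and Lemma 1(b) with $\alpha'=\alpha/2$ give
$$|h(\boldsymbol x(t))|\le C\delta_d+C\|\boldsymbol e(t)\|^{j_0}\le e^{-5\Lambda}.$$

Now let the phase contain $K>M$ measurements. By (5), their volume is at least $e^{-2\Lambda K}$. Lemma 3 lets us remove $K-M$ of them one at a time, each contributing a factor of at most $(M+1)e^{-5\Lambda}\le e^{-4\Lambda}$. Their volume is thus at most $e^{-4\Lambda(K-M)}$, so $K\le2M$.

Sum over $\Lambda=L/2,L/4,\dots$ down to a constant level. Lemma 1 bounds the remaining initial events. ∎

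### C. Lower bound below the threshold

We show that every short time window, within a fixed part of the orbit, requires more than $m$ measurements.

Fix an integer $p\ge2D-1$. Let $Q$ be the span of the monomials $x_1^ix_2^j$ with $j<2D$ and $i+j\le p$. Its dimension is $b+1$, where
$$b=2Dp-(2D-1)(D-1).$$
Put $\chi=p/(2b)$, and choose $p$ so large that $\chi\le(1+\eta)/(4D)$. For $D=1$, take $p=1$, which gives $b=2$ and $\chi=1/4$.

The next lemma, proved in Appendix A, bounds how long such a polynomial can be small along the nominal trajectory.

**Lemma 5.** There are an interval $J$ of length in $(0,1]$ and constants $t_*,\ell_*>0$ with the following property. Let $I=[t,t+\ell]\subset J+2\pi\mathbb Z$ with $t\ge t_*$ and $\ell\le\ell_*$. Let $|q|_1=1$, with either $q\in Q$ and $b_q=b$, or $q\in\operatorname{span}\{1,x_1\}$ and $b_q=1$. Then, for all $\xi>0$,

$$\operatorname{meas}\{s\in I:|q(\boldsymbol y_t(s))|\le\xi\ell^{b_q}\}\le C\xi^{1/b_q}\ell.\tag{7}$$

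*Proof of Theorem 2(a).* On the final interval $[T_L-4\pi m,T_L]$, we have $\vartheta\le\bar\vartheta:=e^{-L+8\pi k_cm}$. For a constant $A\ge1$ chosen below, set

$$\ell=A\,m^\chi\,\bar\vartheta^{1/m}.$$

The hypothesis on $m$ gives $\ell\le CA\,L^{\chi-1/(4D(1-\eta))}\to0$. It also gives $m/L\to0$. Hence, for large $L$, Lemma 5 applies to every window $I=[t,t+\ell]$ lying in both the final interval and $J+2\pi\mathbb Z$.

Suppose that $(t,t+\ell]$ contains at most $m$ measurements.

*Step 1: polynomials vanishing on the memory.* Regard the memory as $m$ slots. Each measurement overwrites one slot that holds no retained point, so $S(s)$ is always contained in the slot contents. Partition the slots into $\lfloor m/b\rfloor$ blocks of size $b$ and fewer than $b$ blocks of size one.

For each block, choose a polynomial $q$ with $|q|_1=1$ that vanishes on its contents. Take it from $Q$ for a block of size $b$, and from $\operatorname{span}\{1,x_1\}$ for a single slot. This is possible because the dimension exceeds the block size $b_q$.

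A measurement changes only one block, so at most $2m$ polynomials occur during $I$, counted with multiplicity. At time $s$, the product $q_s$ of the current polynomials vanishes on $S(s)$. It satisfies $|q_s|_1\le1$ and $\deg q_s\le2\chi m+b$.

*Step 2: passing to the true trajectory.* By Lemma 1(c), each of the polynomials satisfies
$$|q(\boldsymbol x(s))-q(\boldsymbol y_t(s))|\le C_1\bar\vartheta\ell\quad\text{on }I.$$
Exclude all times at which $|q(\boldsymbol y_t(s))|\le2C_1\bar\vartheta\ell$ for one of them.

Since $b_q\le m$, we have $\ell\ge\bar\vartheta^{1/b_q}$ and hence $\bar\vartheta\ell^{1-b_q}\le\bar\vartheta^{1/b_q}$. By (7), the excluded set has measure at most $Cm\bar\vartheta^{1/b^2}\ell$, which is at most $\ell/2$ for large $L$. At all other times, $|q(\boldsymbol x(s))|\ge|q(\boldsymbol y_t(s))|/2$.

*Step 3: averaging.* Integrating (7) over its level sets gives

$$\int_I\ln^+\frac{\ell^{b_q}}{|q(\boldsymbol y_t(s))|}\,ds\le C\ell.$$

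At some non-excluded time $s$, the sum of these integrands over all occurring polynomials is therefore at most $Cm$. The block sizes add up to $m$, so $|q_s(\boldsymbol x(s))|\ge(c\ell)^m$.

For $P=\deg q_s$ we have $\sqrt{P!}\le C^mm^{\chi m}$. Lemma 2(a) yields

$$\sigma(\boldsymbol x(s)|S(s))\ge(c\ell m^{-\chi})^m=(cA)^m\bar\vartheta,$$

with $c$ independent of $A$. For $A>1/c$, this contradicts (3).

Every such window thus contains more than $m$ measurements. The final interval contains at least $m$ translates of $J$, each holding at least $c/\ell$ nonoverlapping windows. Therefore
$$N(L)\ge cm^2/\ell\ge c\,m^{2-\chi}e^{L/m}.\qquad\blacksquare$$

### D. Upper bounds

Below the threshold, we need a sharper form of the Taylor estimate in Theorem 1. It is proved in Appendix B.

**Lemma 6.** Under Assumption 3, let $\|h\|\le1$, and let $h\circ\boldsymbol y_t$ have a zero of order at least $\mu\ge1$ at $t$. Then, for $|s-t|\le1$,

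$$|h(\boldsymbol y_t(s))|\le C^\mu\big(\mu^{-\mu/(4D)}+\|\boldsymbol e(t)\|\big)|s-t|^\mu.$$

*Proof of Theorem 2(b).* Put $\nu=1-\alpha+\eta\in(0,1)$. By Lemma 1(b), $\|\boldsymbol e\|\le C\vartheta^{1-\nu}$. We use the clock rate

$$\gamma=A\big(m^{1-\frac1{4D}}e^{v/m}+m\,e^{\nu v/m}\big).\tag{8}$$

An auxiliary constant $A_1$ is fixed first, and then $A\ge4/(c_0\nu)$ is chosen large.

*Step 1: early events.* Until the first replacement, the loop coincides with the loop without forgetting. If $m$ exceeds a constant depending on $A_1$, Proposition 2 shows that at most $m$ events occur while $v\le2nA_1m$, so none is a replacement. For smaller $m$, Lemma 1 bounds their number by a constant.

*Step 2: the subspace.* Fix $t$ with $v\ge2nA_1m$. Here and in Step 3, $v$, $\vartheta$ and $\gamma$ are evaluated at $t$. Set

$$m_1=\lfloor A_1m^2/v\rfloor,\qquad m_0=m-nm_1\ge m/2.$$

Let $W$ consist of those $h$ for which $h\circ\boldsymbol y_t$ vanishes to order $m_0$ at $t$, and each $\partial_ih\circ\boldsymbol y_t$ vanishes to order $m_1$. Its codimension is at most $m$.

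Take $h\in W$ with $\|h\|\le1$, and let $\varsigma=t-s\in[0,1]$. The functions $\partial_ih\circ\boldsymbol y_t$ are bounded by $C$ on the complex disc of radius two about $t$. The Schwarz lemma gives $|\partial_ih(\boldsymbol y_t(s))|\le C\varsigma^{m_1}$. Expanding $h$ about $\boldsymbol y_t(s)$ and using Lemmas 1(c) and 6, we obtain

$$|h(\boldsymbol x(s))|\le C^m\big(m_0^{-m_0/(4D)}+\vartheta^{1-\nu}\big)\varsigma^{m_0}+C\vartheta\varsigma^{m_1+1}+C\vartheta^2.\tag{9}$$

*Step 3: weighting.* The definitions imply $m_1+1\le m$ and

$$\frac m{c_0\gamma}\le\frac{\min\{m^{1/(4D)}\vartheta^{1/m},\ \vartheta^{\nu/m}\}}{c_0A},\qquad \vartheta^{m_0/m}\le\vartheta e^{nA_1m},\qquad \frac{v(m_1+1)}m\ge A_1m.$$

Multiply (9) by the weight bound (6) and maximize over $\varsigma$. Apply the first entry of the minimum to the term $m_0^{-m_0/(4D)}$, and the second entry to the other terms that involve $\varsigma$. The three terms of (9) are then at most

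$$C^me^{nA_1m}(c_0A)^{-m/2}\vartheta,\qquad Ce^{-\nu A_1m}\vartheta,\qquad Ce^{-2nA_1m}\vartheta.$$

Choose $A_1$ so that the last two are at most $e^{-4m}\vartheta$. Then choose $A$ so that the first is as well.

For $\varsigma>1$, use $|h|\le1$ and $\gamma\ge A(m+\nu v)$. The weighted value is then at most $e^{-c_0\gamma}\le e^{-4m}\vartheta$.

*Step 4: counting.* Since $3e^{-4m}\le e^{-m}/(m+1)$, Proposition 1 applies with $\Gamma=m$. Integrating (8) with Lemma 1(a) gives

$$N(L)\le C+m+L+\tau(T_L)\le C\big(m^{2-\frac1{4D}}e^{L/m}+m^2e^{\nu L/m}\big).$$

Finally, $m\le(\alpha-\eta)m_c$ implies $m^{1/(4D)}\le L^{1/(4D)}\le e^{(1-\nu)L/m}$. The first term therefore dominates. ∎

*Proof of Theorem 2(c).* The lower bound is contained in Proposition 2. For the upper bound, fix a small $\nu\in(0,1/4)$ and put

$$d_0=\Big\lceil\frac{2D(1+2\nu)L}{\ln L}\Big\rceil,\qquad d_1=\Big\lceil\frac{6D\nu L}{\ln L}\Big\rceil,\qquad m'=2d_0-1+n(2d_1-1).$$

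For $\nu$ small enough and $L$ large, $m_c\le m'\le(1+\eta)m_c\le m$. Moreover, $\delta_{d_0}\le e^{-(1+\nu)L}$ and $\delta_{d_1}\le e^{-2\nu L}$. Run Algorithm 1 with budget $m'$ and clock $\tau=2(v-v(0))$.

Define $W$ by the vanishing of the Fourier modes of $h\circ\boldsymbol x_d$ of order below $d_0$, and of those of each $\partial_ih\circ\boldsymbol x_d$ of order below $d_1$. Its codimension is at most $m'$. For $h\in W$ with $\|h\|\le1$, Lemma 4 gives

$$|h(\boldsymbol x(s))|\le\delta_{d_0}+C\delta_{d_1}\|\boldsymbol e(s)\|+C\|\boldsymbol e(s)\|^2.$$

The weight of $\boldsymbol x(s)$ at time $t$ is $(\vartheta(t)/\vartheta(s))^2$. Since the filter is fast, $\|\boldsymbol e(s)\|\le C\vartheta(s)^{1-\nu}$. For $0\le v(t)\le L$, every weighted value is thus at most

$$\delta_{d_0}+C\delta_{d_1}\vartheta(t)^{1-\nu}+C\vartheta(t)^{2-2\nu}\le C\vartheta(t)\big(e^{-\nu L}+e^{-v(t)/2}\big).$$

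By Proposition 2, no replacement occurs while $v\le c_1L$, for a sufficiently small $c_1>0$. Afterwards, Proposition 1 applies with $\Gamma=c_2L$ for some $c_2>0$. Since $\tau(T_L)\le2L+C$, there are at most $Cm'$ replacements. Hence $N(L)\le CL/\ln L$. ∎

### E. Discussion

The proofs suggest a simple picture of the jump. Below the threshold, the memory covers an arc of duration about $m^{1/(4D)}e^{-L/m}$ and must be rewritten as the state moves on. At $m_c$, this arc reaches the size of the whole orbit. Beyond it, points need to be renewed only because the state drifts towards the orbit.

Three questions remain open: the behavior for $m=(1+o(1))m_c$, the factor $m^\eta$ for $D\ge2$, and the exact threshold for slow filters. For every Hurwitz filter, Theorem 2(a) and Proposition 2 show that the budget needed for $O(L/\ln L)$ events has order $L/\ln L$.

The results concern the controller (2) with the certificate (3). They are asymptotic and assume exact data and arithmetic.

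## VI. Illustration

The following examples are analytical.

### A. Scenario 1: A sinusoidal reference

The event-triggered experiment in [1] uses $n=2$, $x_d=\sin t$ and $k_c=\lambda_1=1$. For $\beta>B$, this gives $\alpha=1/(1+\theta)>1/2$. Writing $\varepsilon=e^{-L}$, Theorem 2 yields

$$N^*(L,m)\asymp m^{7/4}\varepsilon^{-1/m}\qquad\text{uniformly for }1\le m\le 2L/\ln L.$$

Choosing $\lambda_1=2$ instead makes the filter fast, and we obtain the following counts.

| Budget $m$ | Optimal number of measurements |
|---|---|
| $1$ | $\asymp\varepsilon^{-1}$ |
| $2$ | $\asymp\varepsilon^{-1/2}$ |
| $\lfloor L/\ln L\rfloor$ | $L^{11/4+o(1)}$ |
| $\lfloor3L/\ln L\rfloor$ | $L^{25/12+o(1)}$ |
| $\lfloor5L/\ln L\rfloor$ or unlimited | $\asymp L/\ln L$ |

### B. Scenario 2: Two incommensurable frequencies

Without periodicity, even unlimited memory may not keep the event rate bounded.

**Proposition 3.** Under Assumption 1, let $n=2$ and $x_d=\sin t+\sin\sqrt2t$. For large $L$, every certified schedule has $N(L)\ge c(L/\ln L)^2$. The trigger without forgetting attains this order.

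*Proof.* The upper bound follows from Proposition 2.

For the lower bound, let $p=\lfloor c_1L/\ln L\rfloor$ and suppose $N(L)<(p+1)(p+2)/2$. Then some polynomial $q$ of degree at most $p$, with $|q|_1=1$, vanishes at all measured states. Define

$$G(\varphi_1,\varphi_2)=q(\sin\varphi_1+\sin\varphi_2,\ \cos\varphi_1+\sqrt2\cos\varphi_2).$$

The inner map has nonzero Jacobian at $(0,\pi/2)$, so its image contains a square. The classical coefficient bounds for polynomials on an interval, applied in each variable, give $\max|G|\ge C^{-p}$. Let $(\varphi_1^*,\varphi_2^*)$ be a maximizer.

Consider the times $t\in[T_L/2,T_L]$ with $t\equiv\varphi_1^*\pmod{2\pi}$. There are at least $cL$ of them. Since $\sqrt2$ has bounded partial quotients, the corresponding angles $\sqrt2t$ are $C/L$-dense modulo $2\pi$. As $p=o(L)$, Bernstein's inequality in $\varphi_2$ shows that one of these times satisfies $|q(\boldsymbol x_d(t))|\ge C^{-p}/2$.

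At this time $\|\boldsymbol e(t)\|\le e^{-cL}$, whereas $C^p=e^{o(L)}$. Hence $|q(\boldsymbol x(t))|\ge C^{-p}/4$, and Lemma 2(a) gives $\sigma(\boldsymbol x(t)|S(t))\ge e^{-c_1L}$ for large $L$. On the other hand, $\vartheta(t)\le e^{-c_2L}$ with $c_2>0$ independent of $c_1$. Choosing $c_1<c_2$ contradicts (3). ∎

**Remark 2.** Since $T_L\asymp L$, the average inter-event time in this scenario tends to zero, for every admissible $f$. The uniform positive lower bound asserted in [1, Theorem 3] therefore does not hold under the assumptions stated there. Its proof bounds $\dot\sigma$ by a multiple of $\dot r$. However, $\sigma$ depends on the state, which keeps moving as $r\to0$. Convergence of the tracking error and the absence of Zeno behavior remain valid for constant $\beta>B$, by Lemma 1.

## VII. Conclusion

This article determines how stored points can be traded for measurements in noise-free event-triggered GP feedback linearization with the squared exponential kernel. For smooth references that keep moving, a fixed budget $m$ costs on the order of $\varepsilon^{-1/m}$ measurements at filtered error $\varepsilon=e^{-L}$. For trigonometric references of degree $D$, order $n\ge2$ and a fast filter, the cost collapses to that of unlimited memory at the threshold $4DL/\ln L$. The original trigger with discounted leave-one-out forgetting attains the upper bounds in all of these regimes.

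## Appendix A: Proof of Lemma 5

We first show that no nonzero $q\in Q$ vanishes along the reference.

For all but finitely many $w\in\mathbb C$, the equation $x_d(s)=w$ has $2D$ simple solutions that are distinct modulo $2\pi$. Indeed, in $z=e^{is}$ it is a polynomial equation of degree $2D$ with nonzero constant term. On a small disc of such $w$, the solutions $s_i(w)$ are holomorphic and satisfy $s_i'=1/\dot x_d(s_i)$.

If $\dot x_d(s_i(w))\equiv\dot x_d(s_j(w))$, then $s_j-s_i$ is constant. This constant is a period of $x_d$. It is therefore real and a multiple of $2\pi$, which forces $i=j$. Thus the $2D$ values $\dot x_d(s_i(w))$ are distinct on an open set of $w$.

If $q\in Q$ vanishes along the reference, it also does so for complex times. Then $q(w,\cdot)$ has $2D$ roots and degree below $2D$ for all these $w$, so $q=0$.

The monomial bases of $Q$ and of $\operatorname{span}\{1,x_1\}$ thus restrict to linearly independent analytic functions of time. Their Wronskians do not vanish identically. Choose a compact interval $J$ on which neither vanishes. By compactness and periodicity,

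$$\max_{0\le j\le b_q}|(q\circ\boldsymbol x_d)^{(j)}(t)|\ge2c\qquad\text{for }t\in J+2\pi\mathbb Z,\ |q|_1=1.$$

On $I$, the derivatives of $\boldsymbol y_t-\boldsymbol x_d$ of orders $0,\dots,b$ are $O(\|\boldsymbol e(t)\|)$. For large $t_*$ and small $\ell_*<\min\{c,1\}$, some $j\le b_q$ therefore satisfies $|(q\circ\boldsymbol y_t)^{(j)}|\ge c$ throughout $I$.

It suffices to prove (7) for $\xi\le1$. If $j=0$, the set in (7) is empty. For $j\ge1$, we use the sublevel set estimate [16]: if a smooth real function satisfies $|G^{(j)}|\ge1$ on an interval, then $\operatorname{meas}\{|G|\le\delta\}\le C_j\delta^{1/j}$ there. It bounds the measure in (7) by $C\xi^{1/j}\ell^{b_q/j}\le C\xi^{1/b_q}\ell$. ∎

## Appendix B: Proof of Lemma 6

Let $d=\lceil\mu/2\rceil$. On the complex disc $|s-t|\le2$, the functions $h\circ\boldsymbol y_t$ and $h\circ\boldsymbol x_d$ differ by at most $C\|\boldsymbol e(t)\|$. By Lemma 4, we can write $h\circ\boldsymbol y_t=\Pi+E$ there. Here $\Pi$ is a trigonometric polynomial of degree less than $d$, and

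$$|E|\le\delta:=C^\mu\big(\mu^{-\mu/(4D)}+\|\boldsymbol e(t)\|\big).$$

In the variable $z=e^{i(s-t)}$, the function $z^{d-1}\Pi$ is a polynomial of degree at most $2d-2<\mu$. Since $\Pi+E$ vanishes to order $\mu$, this polynomial is the negative of the Taylor polynomial of degree $2d-2$ of $z^{d-1}E$ at $z=1$.

The function $z^{d-1}E$ is holomorphic and bounded by $2^d\delta$ on $|z-1|\le1/2$. Cauchy's estimates therefore give $|\Pi|\le C^\mu\delta$ for $|s-t|\le2$. A bound of the same form holds for $h\circ\boldsymbol y_t$. The Schwarz lemma for its zero of order $\mu$ supplies the factor $(|s-t|/2)^\mu$. ∎
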